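# Leaf Checks for LoSAM: A Counterexample and a Short Correctness Proof in Additive Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph can be learned from observational data if it comes from an identifiable *additive noise model* (ANM). Hiremath, Ghosal and Gan state that their algorithm LoSAM finds a valid topological ordering in every faithful, identifiable ANM. We show that this theorem is false as stated: on a smooth three-variable model that meets all of its hypotheses, LoSAM fails however it breaks ties. We then prove the same conclusion, for the whole model class and within the same runtime bound, after adding one pass to the algorithm. The pass applies the leaf test of RESIT and leaves every correct output unchanged. The proof is self-contained, consists of two short lemmas, and treats linear and nonlinear mechanisms alike.

## 1 Introduction

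Observations alone determine causal directions only if the way the data arise is restricted. In an ANM, the restriction is that noise enters each structural equation additively. Outside exceptional cases, this determines the *directed acyclic graph* (DAG) [Hoyer et al., 2008; Peters et al., 2014]. The main algorithmic task is to order the variables, after which superfluous edges can be removed.

LoSAM [Hiremath et al., 2025] builds the ordering from the roots downward, so that most of its regressions have few covariates. It is designed for models that mix linear and nonlinear mechanisms. The main theorem of that paper asserts the following.

> **Claim (LoSAM Correctness).** In every faithful, identifiable ANM, LoSAM with exact regressions and exact independence tests returns a valid topological ordering.

The published argument passes through seven lemmas and two propositions. **We do not give a simpler proof of the claim as stated, because it is false.** We disprove it and give a short proof of a corrected theorem. The correction keeps the model class and the conclusion, but changes the algorithm.

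**Contributions.**

- **Counterexamples.** We construct a faithful, identifiable ANM in which LoSAM never places the only root first (Theorem 4.5). A second, polynomial example shows that its sorting stage can fail even when given the correct roots (Proposition 4.1).
- **Corrected Guarantee.** LoSAM followed by a leaf check is correct in every identifiable ANM, faithful or not. The check takes $d-1$ tests on $d$ variables when LoSAM is right, and $O(d^2)$ tests otherwise (Theorem 4.6).
- **Short Proof.** The identifiability condition says that a certain $2\times2$ Jacobian is nonzero somewhere, while an independent anticausal residual forces it to vanish. We need no classification of descendants, no lemma of Hiremath et al., and no identifiability theorem.

### 1.1 Related Works

Ordering methods work either bottom-up or top-down. Closest to our positive result is the bottom-up method RESIT, proposed by Mooij et al. [2009] and proved correct by Peters et al. [2014]. Our added pass is RESIT's ordering phase, started from LoSAM's output. The leaf criterion (Lemma 4.4) and its reduction to a last child are due to Peters et al.

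Their proof rests on the bivariate theorem of Hoyer et al. [2008], which is obtained by differentiating a backward model that is assumed to be smooth. Our determinant rearranges the calculation of Hoyer et al. We reach it by a null-set argument, which works directly with the joint density and needs no regularity of the backward model. The observation that a leaf's score is a function of its residual comes from Montagna et al. [2023, 2025].

Top-down methods include DirectLiNGAM [Shimizu et al., 2011], NHTS [Hiremath et al., 2024] and LoSAM. They run regressions that omit mediators. Omitting a nonlinear mediator is known to be able to destroy additivity in the causal direction [Cai et al., 2019; Meier et al., 2025]. It is also known that residual independence need not be causal [Schultheiss and Bühlmann, 2023]. Our first example has both features, so a pairwise test returns the wrong direction. It uses the conditional quantile transform [Rosenblatt, 1952]. We know of no earlier counterexample to the claim.

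Finally, Wang et al. [2023] test proposed orderings through their regression residuals in order to build confidence sets.

## 2 Problem Setup

Let $G$ be a DAG on $V=\{x_1,\dots,x_d\}$, and let $\mathrm{Pa}(x_j)$ denote the parents of $x_j$. We identify a set of vertices with the corresponding random vector.

**Definition 2.1 (Orderings and Leaves).** A list of the vertices is *valid* if every parent precedes its children. A set $A\subseteq V$ is *ancestral* if it contains the parents of all its members. A *leaf of $A$* is a member with no child in $A$.

**Definition 2.2 (ANM).** An ANM on $G$ is a system
$$x_j=f_j(\mathrm{Pa}(x_j))+\varepsilon_j,\qquad j=1,\dots,d,$$
with jointly independent noise terms $\varepsilon_j$.

Call $(x_i,x_j,S)$ *admissible* if $x_i\in\mathrm{Pa}(x_j)$ and $S\subseteq V\setminus\{x_i,x_j\}$ contains all other parents of $x_j$ and none of its descendants. Fix a value $z$ of $S$ with positive density. Write $f(u)$ for $f_j$ as a function of $x_i=u$, and put $\xi(u)=\log p_{x_i\mid S}(u\mid z)$ and $\nu=\log p_{\varepsilon_j}$. Consider the equation
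$$
\xi'''=\xi''\Big(\frac{f''}{f'}-\frac{\nu'''f'}{\nu''}\Big)-2\nu''f'f''+\nu'f'''+\frac{\nu'\nu'''f'f''}{\nu''}-\frac{\nu'(f'')^2}{f'},\tag{1}
$$
in which the derivatives of $\xi$ and $f$ are evaluated at $u$, and those of $\nu$ at $v-f(u)$.

**Condition 2.3 (Identifiability; Peters et al., 2014).** For every admissible triple, (1) fails at some point $(u,v,z)$ where the densities are positive and $f'\nu''\ne0$.

This is the hypothesis adopted in Appendix C.4 of Hiremath et al. Their transcription omits the logarithm in $\nu$, and we follow the original.

**Assumptions.** "Identifiable" means that Condition 2.3 holds. Since (1) involves third derivatives, we read it as including that mechanisms and noise densities are $C^3$. Remark 4.7 covers nonsmooth models. All variables are observed and have finite means, so that regressions are defined. As in the claim, we work with infinite data: nonparametric regression returns the conditional expectation, and independence is decided exactly.

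An ANM is *faithful* if its only conditional independences are those implied by d-separation in $G$. Our counterexamples are faithful, but our positive result does not need faithfulness.

**Outline.** Section 3 shows how LoSAM's first stage fails. Section 4 treats its second stage and gives the repair. Section 4.1 states the two theorems. All proofs are in the appendix.

## 3 Root Finding

**Root Finder.** LoSAM's first subroutine proceeds in two stages.

1. It discards each vertex that depends on both members of some independent pair. A survivor that is independent of every other survivor is declared a root and set aside.
2. Among the remaining vertices, $x_i$ is *identified as an ancestor* of $x_j$ if the residual of $x_j$ regressed on $x_i$ is independent of $x_i$, while the reverse residual depends on $x_j$. All further roots are selected from the vertices with no identified ancestor.

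The rule for this last selection will not matter.

The proof of the Root ID lemma of Hiremath et al. infers from identifiability that a root has no identified ancestor. However, Condition 2.3 constrains an edge only *given the child's other parents*. It does not control the marginal law of a root and a descendant.

**Triangle Models.** Both of our examples have the form
$$
x_1=\varepsilon_1,\qquad x_2=cx_1^2+\varepsilon_2,\qquad x_3=F(x_1,x_2)+\varepsilon_3.\tag{2}
$$
Here $c>0$, $F$ is smooth, $\varepsilon_1$ has a smooth positive density, and $\varepsilon_2,\varepsilon_3$ are standard normal. The DAG is complete, so the only valid list is $(x_1,x_2,x_3)$. The next lemma (proof in Appendix A.1) verifies the hypotheses of the claim for both examples.

**Lemma 3.1 (Triangle Models).** *Model (2) is identifiable and faithful if*

- *(a) $F(\cdot,0)$ is nonconstant and $F(0,0)=F(1,0)$;*
- *(b) $F(0,\cdot)$ is neither affine nor of the form $v\mapsto\alpha+\beta e^{\gamma v}$;*
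- *(c) $x_3$ is marginally dependent on each of $x_1$ and $x_2$.*

**Reversing a Pair.** Let $a,b,\varepsilon_3$ be independent, where $a$ and $\varepsilon_3$ are standard normal and $b$ has density proportional to $e^{-b^4}$. Put
$$
x_1=2a+b,\qquad x_3=a+\varepsilon_3.\tag{3}
$$
Then $x_1-x_3=(a-\varepsilon_3)+b$ is independent of $x_3$, so $x_3$ looks like a cause of $x_1$. Yet $x_1$ becomes the root of an ANM once we add a mediator $x_2$ that records the conditional quantile of $a$ given $x_1$. Appendix A.2 carries this out.

**Lemma 3.2 (Reversed Pair).** *There is a faithful, identifiable ANM of the form (2), with all moments finite, in which*

- *(i) $x_1$ and $x_3$ have mean zero, and $x_1-x_3$ is independent of $x_3$;*
- *(ii) $x_3-g(x_1)$ depends on $x_1$ for every measurable function $g$.*

The consequence for root finding is immediate (Appendix B.1).

**Proposition 3.3.** *In the model of Lemma 3.2, the output of Root Finder does not contain the root $x_1$.*

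## 4 Sort-Finding

**Sort Finder.** LoSAM's second subroutine starts a list $\pi$ with the declared roots and repeats three steps.

1. It regresses each unsorted $x_i$ on $\pi$, obtaining a residual $e_i$.
2. It prunes $x_i$ from the current round if, for some unsorted $x_j$, the residual of the *linear* regression of $e_i$ on $e_j$ is independent of $e_j$, while the reverse linear residual depends on $e_i$.
3. It appends an unpruned $x_i$ that minimizes $\sum_{x_k\in\pi}\mathrm{MI}(x_k,e_i)$, where MI is mutual information.

The ND Test lemma of Hiremath et al. asserts that nonlinear dependence on an unsorted vertex makes $e_i$ depend on $\pi$. The next example (proof in Appendix B.2) refutes this, so repairing Root Finder alone would not suffice.

**Proposition 4.1.** *With standard normal noise, the ANM*
$$x_1=\varepsilon_1,\qquad x_2=x_1^2+\varepsilon_2,\qquad x_3=(x_2-x_1^2)^2-x_1^2+\varepsilon_3$$
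*is faithful and identifiable. Given $\pi=(x_1)$, Sort Finder prunes neither $x_2$ nor $x_3$ and assigns both the value zero. It may therefore return the invalid list $(x_1,x_3,x_2)$.*

**Testing in Ancestral Sets.** Both failures come from a regression within $\{x_1,x_3\}$, which is not ancestral. Within an ancestral set, residual independence is reliable.

**Definition 4.2 (Leaf Test).** For $x_i\in A\subseteq V$, let
$$r(x_i,A)=x_i-\mathbb E[x_i\mid A\setminus\{x_i\}].$$
We say that $x_i$ *passes in $A$* if $r(x_i,A)$ is independent of the whole vector $A\setminus\{x_i\}$.

**Lemma 4.3 (Irreversibility).** *In an identifiable ANM, let $x_j$ be a leaf of an ancestral set $B$. Then no parent of $x_j$ passes in $B$.*

The idea of the proof (Appendix A.3) is as follows. If a parent passed, the first two derivatives of the log-density in its coordinate would be functions of a single number, its residual. Their Jacobian would then vanish, and the vanishing of that Jacobian is equation (1).

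**Lemma 4.4 (Leaf Criterion).** *In an identifiable ANM, a vertex passes in an ancestral set $A$ if and only if it is a leaf of $A$.*

This follows from Lemma 4.3, because the variables that come after a vertex's last child add nothing to its regression (Appendix A.4). It leads to the following repair.

> **Algorithm 1: LoSAM with Leaf Check**
>
> 1. Run LoSAM to obtain a list $\pi$. If it stops early, append the missing vertices in any order.
> 2. For $k=d,d-1,\dots,2$:
>    - Let $A_k$ be the set of the first $k$ entries of $\pi$.
>    - Test the entries in positions $k,k-1,\dots$ until one passes in $A_k$.
>    - Move that entry to position $k$.
> 3. Return $\pi$.

### 4.1 Theoretical Guarantees

We first record that the original claim fails (proof in Appendix C.1).

**Theorem 4.5 (LoSAM Inconsistency).** *There is a faithful, identifiable ANM on three variables in which LoSAM, with exact regressions and tests, does not return a valid list under any tie-breaking rule.*

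The leaf check restores the conclusion (proof in Appendix C.2).

**Theorem 4.6 (Correctness with Leaf Check).** *In every identifiable ANM, Algorithm 1 with exact regressions and tests returns a valid list. Step 2 uses fewer than $d(d+1)/2$ leaf tests. If LoSAM's list is already valid, Step 2 uses $d-1$ tests and does not change it.*

In particular, the unmodified LoSAM is correct on a given model exactly when every entry of its list passes in the prefix ending at that entry.

**Efficiency.** With $n$ samples, Hiremath et al. charge $O(dn\log n)$ for a regression and $O(n^2)$ for a scalar independence test. A kernel test against a vector of length at most $d$ costs a further factor of $d$. Under this accounting Step 2 takes $O(d^3n^2)$ time, which is their bound for LoSAM.

**Remark 4.7 (Nonsmooth Models).** Equation (1) is uninformative for uniform or Laplace noise. In such models one can define identifiability directly: there is no admissible triple for which, given almost every value of $S$, $x_i$ is a function of $x_j$ plus noise independent of $x_j$. Lemma 4.3 then follows at once by taking $S=B\setminus\{x_i,x_j\}$. The remaining steps use no smoothness, so Theorem 4.6 holds under this definition as well.

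**Discussion.** The guarantee in Theorem 4.6 comes entirely from the leaf check. LoSAM affects only the number of tests. When its list is poor, the check may need as many high-dimensional regressions as RESIT, so we claim no worst-case gain in sample efficiency.

Our counterexamples rely on exact cancellations that faithfulness does not exclude. They do not bear on the reported experiments, and they leave open whether the unmodified LoSAM is correct for generic mechanisms.

# APPENDIX

The proof of Theorem 4.6 consists of A.3, A.4 and C.2. The other parts concern the counterexamples.

## A LEMMA PROOFS

### A.1 Proof of Lemma 3.1

*Identifiability.* The joint density $p$ is smooth and positive. The admissible triples are $(x_1,x_2,\emptyset)$, $(x_1,x_3,\{x_2\})$ and $(x_2,x_3,\{x_1\})$. In each of them the child's noise is standard normal, so (1) reads
$$\xi'''=\frac{\xi''f''}{f'}+2f'f''-(v-f(u))\Big(f'''-\frac{(f'')^2}{f'}\Big).$$

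Suppose that $f$ is nonconstant and that this equation holds whenever $f'(u)\neq0$. The coefficient of $v$ must vanish, which says that $(\log|f'|)''=0$. Hence $f'(u)=\beta e^{\gamma u}$, with $\beta\ne0$, on any maximal interval where $f'\neq0$. This expression cannot tend to zero at a finite endpoint, so the interval is $\mathbb R$. Thus $f$ is injective, and is either affine or a constant plus a multiple of an exponential.

Take $z=0$ in the last two triples. The three functions $f$ are then $cu^2$, $F(\cdot,0)$ and $F(0,\cdot)$, all of which are nonconstant. The first two are not injective, and the third is excluded by (b). So (1) fails somewhere for each triple.

*Faithfulness.* We must show that each pair of variables is dependent, both marginally and given the third. Marginal dependence follows from (c) and from $\mathbb E[x_2\mid x_1]=cx_1^2$.

If $x_i$ and $x_j$ were independent given the third variable, $p$ would factorize and $\partial_i\partial_j\log p$ would vanish identically. We have
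$$\partial_1\partial_3\log p=\partial_1F,\qquad \partial_2\partial_3\log p=\partial_2F,$$
$$\partial_1\partial_2\log p=2cx_1-\partial_1F\,\partial_2F+(x_3-F)\,\partial_1\partial_2F.$$
The first two are not identically zero, by (a) and (b). By (a) and Rolle's theorem, $\partial_1F(u,0)=0$ for some $u\in(0,1)$. At the point $(u,0,F(u,0))$, the third expression equals $2cu\ne0$. ∎

### A.2 Proof of Lemma 3.2

*Construction.* Start from (3) and set $\varepsilon_1=x_1$, which has a smooth positive density. Given $x_1=u$, the density of $a$ at $\tau$ is proportional to
$$\exp\big(-\tau^2/2-(u-2\tau)^4\big).\tag{4}$$
Let $K(\tau,u)$ be the corresponding distribution function, and let $\Phi$ be the standard normal one. Define $Q$ by
$$K(Q(u,w),u)=\Phi(w).$$
Since $K$ is smooth and $\partial_\tau K>0$, the implicit function theorem shows that $Q$ is smooth. Each $Q(u,\cdot)$ is an increasing bijection of $\mathbb R$. The symmetry of (4) gives $Q(-u,-w)=-Q(u,w)$.

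Put $\varepsilon_2=\Phi^{-1}(K(a,x_1))$, so that $a=Q(x_1,\varepsilon_2)$. Given any value of $x_1$, the variable $\varepsilon_2$ is standard normal, so it is independent of $\varepsilon_1$. The pair $(\varepsilon_1,\varepsilon_2)$ is a function of $(a,b)$, so it is independent of $\varepsilon_3$.

For $u=1$ and $\tau>0$, expression (4) is larger at $\tau$ than at $-\tau$. Hence $K(0,1)<1/2$. Set
$$c=-\Phi^{-1}(K(0,1))>0,\qquad x_2=cx_1^2+\varepsilon_2,\qquad F(u,v)=Q(u,v-cu^2).$$
Then $F(x_1,x_2)=a$, so (2) holds. All three variables have finite moments of every order.

*Hypotheses of Lemma 3.1.*

(a) We have $F(0,0)=Q(0,0)=0$ by symmetry, and $F(1,0)=Q(1,-c)=0$ by the choice of $c$. Moreover, $F(-1,0)=-Q(1,c)<-Q(1,-c)=0$.

(b) The function $F(0,\cdot)=Q(0,\cdot)$ is onto $\mathbb R$, so it is not of the form $\alpha+\beta e^{\gamma v}$. It carries the standard normal law to the non-Gaussian law (4) with $u=0$, so it is not affine.

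(c) We have $\mathrm{Cov}(x_1,x_3)=2$ and
$$\mathrm{Cov}(x_2,x_3)=c\,\mathbb E[x_1^2a]+\mathbb E[\varepsilon_2\,Q(x_1,\varepsilon_2)].$$
The first term vanishes by the symmetry $(a,b)\mapsto(-a,-b)$. The second is positive, because $\varepsilon_2$ is centered and independent of $x_1$, and $Q(x_1,\cdot)$ is strictly increasing.

*Property (i).* The means are zero by (3). The variables $a-\varepsilon_3$ and $a+\varepsilon_3$ are jointly Gaussian and uncorrelated, and $b$ is independent of the pair. So $x_1-x_3=(a-\varepsilon_3)+b$ is independent of $x_3=a+\varepsilon_3$.

*Property (ii).* Suppose that $x_3-g(x_1)$ is independent of $x_1$. Then the conditional law of $a-g(u)+\varepsilon_3$ given $x_1=u$ is the same for almost all $u$. The same is true of $a-g(u)$, because $\varepsilon_3$ is independent of $(a,x_1)$ and its characteristic function has no zeros. So the laws (4) for two distinct values of $u$ are translates of each other.

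Substituting $\tau=u/2+\sigma$, the logarithm of (4) becomes
$$-16\sigma^4-\sigma^2/2-u\sigma/2+\text{const}.$$
If two such polynomials agree up to a shift of $\sigma$ and an additive constant, the cubic coefficients force the shift to be zero. The linear coefficients then force the two values of $u$ to be equal, a contradiction. ∎

### A.3 Proof of Lemma 4.3

Let $x_i\in\mathrm{Pa}(x_j)$ and $S=B\setminus\{x_i,x_j\}$. Since $x_j$ is a leaf of the ancestral set $B$, the triple $(x_i,x_j,S)$ is admissible. Use coordinates $(u,v,z)$ for $(x_i,x_j,S)$.

The density $p$ of $B$ is the product of the $C^3$ factors $p_{\varepsilon_k}(x_k-f_k(\mathrm{Pa}(x_k)))$ over $x_k\in B$. The factors with $k\neq j$ make up the density of $(x_i,S)$. Hence, on the open set $\{p>0\}$, the score $s=\partial_u\log p$ equals $\xi'-f'\nu'$, and
$$
\begin{aligned}
s_u&=\xi''-f''\nu'+(f')^2\nu'', & s_v&=-f'\nu'',\\
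s_{uu}&=\xi'''-f'''\nu'+3f'f''\nu''-(f')^3\nu''', & s_{uv}&=(f')^2\nu'''-f''\nu''.
\end{aligned}
$$
Wherever $f'\nu''\neq0$, multiplying out gives
$$J:=s_us_{uv}-s_vs_{uu}=f'\nu''\cdot\big(\text{left side of (1)}-\text{right side of (1)}\big).$$
By Condition 2.3, $J\ne0$ at some point of $\{p>0\}$. Since $J$ is the Jacobian determinant of the $C^1$ map $\Psi(u,v,z)=(s,s_u,z)$, this map is a diffeomorphism on some nonempty open set $O\subseteq\{p>0\}$.

Now suppose that $x_i$ passes in $B$. Then $x_i=g(x_j,S)+r$, with $g$ measurable and $r$ independent of $(x_j,S)$. Let $m(v,z)=\int p(u,v,z)\,du$. For almost every $(v,z)$ with $m(v,z)>0$, the function
$$t\mapsto p(t+g(v,z),v,z)/m(v,z)$$
is a $C^3$ density of $r$. A law has at most one continuous density, so these functions all equal a single $\rho$. With $\psi=\rho'/\rho$ on $\{\rho>0\}$, we get
$$(s,s_u)=(\psi,\psi')\big(u-g(v,z)\big)\qquad\text{almost everywhere on }O.$$

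The image $\Gamma\subset\mathbb R^2$ of the one-variable $C^1$ map $(\psi,\psi')$ has area zero. So $\Psi$ sends almost every point of $O$ into the null set $\Gamma\times\mathbb R^{|S|}$. This is impossible, because the preimage of a null set under a diffeomorphism is null. ∎

### A.4 Proof of Lemma 4.4

Suppose that $x_i$ is a leaf of $A$. Then $A\setminus\{x_i\}$ contains $\mathrm{Pa}(x_i)$ and is a function of noise terms other than $\varepsilon_i$. Hence $r(x_i,A)=\varepsilon_i-\mathbb E\varepsilon_i$, and $x_i$ passes.

Otherwise, order $A$ topologically and let $x_j$ be the last child of $x_i$. Let $B$ consist of $x_j$ and its predecessors, and put $L=A\setminus B$. Then $B$ is ancestral and $x_j$ is a leaf of $B$.

No member of $L$ has $x_i$ as a parent. So $L$ is a function of $B\setminus\{x_i\}$ and of its own noise terms, which are independent of $B$. It follows that $x_i$ is independent of $L$ given $B\setminus\{x_i\}$, and therefore $r(x_i,A)=r(x_i,B)$. By Lemma 4.3 this residual depends on $B\setminus\{x_i\}$, and hence on $A\setminus\{x_i\}$. ∎

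## B PROPOSITION PROOFS

### B.1 Proof of Proposition 3.3

All pairs of vertices are dependent, so Stage 1 discards no vertex and declares no root. By Lemma 3.2(i), the residual of $x_1$ on $x_3$ is $x_1-x_3$, which is independent of $x_3$. By Lemma 3.2(ii), the residual of $x_3$ on $x_1$ depends on $x_1$. Thus $x_3$ is identified as an ancestor of $x_1$, and Stage 2 excludes $x_1$. ∎

### B.2 Proof of Proposition 4.1

Here $F(u,0)=u^4-u^2$ and $F(0,v)=v^2$. Since $x_3=\varepsilon_2^2-x_1^2+\varepsilon_3$, we have $\mathbb E[x_3\mid x_1]=1-x_1^2$ and $\mathrm{Cov}(x_2,x_3)=-2$. So Lemma 3.1 applies.

The residuals on $\pi=(x_1)$ are
$$e_2=\varepsilon_2,\qquad e_3=\varepsilon_2^2-1+\varepsilon_3.$$
They are uncorrelated, so linear regression of either on the other leaves it unchanged. They are dependent, since $\mathbb E[e_3\mid e_2]=e_2^2-1$. Hence neither vertex is pruned. Both residuals are independent of $x_1$, so both mutual informations are zero. ∎

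## C THEOREM PROOFS

### C.1 Proof of Theorem 4.5

Take the model of Lemma 3.2, in which a valid list must begin with $x_1$. By Proposition 3.3, Root Finder does not return $x_1$. If it returns any vertex at all, then LoSAM's list begins with a non-root.

If it returns no vertex, Sort Finder starts with $\pi$ empty, so $e_1=x_1$ and $e_3=x_3$. By Lemma 3.2(i), the linear residual of $e_1$ on $e_3$ is $x_1-x_3$, which is independent of $e_3$. By Lemma 3.2(ii), the reverse linear residual depends on $e_1$. So $x_1$ is pruned in the first round, and again it is not placed first. ∎

### C.2 Proof of Theorem 4.6

The set $A_d=V$ is ancestral. Suppose that $A_k$ is ancestral. It has a leaf because $G$ is acyclic. By Lemma 4.4, round $k$ therefore finds a passing vertex, and that vertex is a leaf of $A_k$. Removing a leaf keeps a set ancestral, so $A_{k-1}$ is ancestral.

By induction, the vertex placed in position $k$ has no child in an earlier position, for every $k$. The returned list is therefore valid.

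Round $k$ uses at most $k$ tests, and $\sum_{k=2}^dk<d(d+1)/2$. If the initial list is valid, its $k$th entry is a leaf of $A_k$. Then the first test of each round passes and nothing moves. ∎
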